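# A Winsorized Variance Test for Heterogeneous Treatment Effects, with Sharp Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu (2026) tests for heterogeneous treatment effects through the variance $\theta$ of the conditional average treatment effect (CATE). That test requires all fitted functions to converge faster than $n^{-1/4}$, is inefficient, and has a standard error of order $n^{-1/2}$ however small $\theta$ is. This paper determines, including the leading constant, what mean-square bounds on the nuisance errors allow one to learn about $\theta$. Given any bound on the product of the two errors, we construct a cross-fitted lower confidence bound that is uniformly valid and needs no consistent CATE learner. With an accurate learner, it equals a winsorized variance of the CATE plus an efficient Gaussian term. Under regularity conditions no valid procedure improves either term, at fixed or at local alternatives. Under Yu's assumptions the estimator is efficient and the Type I error tends to zero. The test can detect variances arbitrarily close to order $1/n$, and its detection threshold is set by a weighted mean absolute deviation of the CATE.

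## 1 Introduction

An average treatment effect (ATE) says whether a program works on the whole. It does not say whether the program works better for some people than for others. A one-number answer to that question is the variance $\theta=\operatorname{Var}(\tau(X))$ of the CATE. In observational data, inference on $\theta$ rests on machine learning fits of the propensity score $e$ and the outcome regression $\mu$. Usually little is assumed about these fits beyond their mean-square error.

Yu (2026, Theorem 1) proves that a split-sample estimator of $\theta$ is asymptotically normal, at $\theta=0$ and at $\theta>0$, when both fits and a CATE learner have error $o_P(n^{-1/4})$. The resulting test has correct size and is consistent against fixed alternatives. Two problems remain.

First, the split adds noise. The estimator is inefficient, and the drift of the test statistic vanishes whenever $\theta=o(n^{-1/2})$.

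Second, the theorem does not say how nuisance error limits inference. It excludes errors of order $n^{-1/4}$ or larger. Even smaller errors matter once the added noise is removed, because they can concentrate where the learner finds heterogeneity (Yu, 2026, Remark B1).

We solve both problems by clipping the CATE learner at a level chosen from the error bound. Suppose that the product of the two nuisance errors is at most $\beta$. The central quantity is

$$
W_\beta=\inf\Big\{\operatorname{Var}\big(\tau(X)-r(X)\big):\ \mathbb E\big[e(X)\{1-e(X)\}|r(X)|\big]\le\beta\Big\}.\tag{1}
$$

Theorem 1 gives a lower confidence bound for $\theta$ that is valid for any bounded CATE learner. With accurate fits it behaves like $W_\beta+(Z-z_{1-\alpha})\sigma/\sqrt n$, where $Z$ is standard normal and $\sigma^2\asymp\theta$ is the efficiency bound. Theorem 2 shows that no valid procedure does better, even if it is designed with knowledge of the true distribution. If the realized errors may be as large as the bound, the same holds in the worst case with $W_{2\beta}$ in place of $W_\beta$. Theorem 3 adds an upper confidence bound, which is optimal at fixed alternatives.

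This work is related to two strands of literature. The first concerns heterogeneity tests and degenerate functionals. Crump et al. (2008), Dukes et al. (2024), Lapenta et al. (2026) and Lu and Song (2026) test homogeneity using series, classes of treatment rules or integrated moments. Dukes et al. also propose the mean absolute deviation of the CATE as a measure of heterogeneity. Levy et al. (2021) estimate $\theta>0$ efficiently. Williamson et al. (2023) handle degeneracy by splitting, and Verdinelli and Wasserman (2024) by widening the interval. Lundborg et al. (2024) obtain faster detection rates from a learned direction, under conditions on nuisance errors weighted by that direction.

The closest paper in this strand is Sánchez-Becerra (2023), whose intervals for $\theta$ adapt to the boundary when the propensity score is known. As in Zhang and Janson (2020), their lower endpoint does not need a consistent learner. Efficiency at fixed alternatives and learner-free lower bounds are therefore not new in themselves. Our contribution is the exact cost of unknown nuisance functions and a procedure that attains it.

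The second strand studies structure-agnostic optimality (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024; Gu et al., 2026; Hu and Simchi-Levi, 2026). These papers determine worst-case rates up to constant factors. To our knowledge, exact constants along individual sequences of distributions have not been obtained in this setting. We borrow several ideas. The random-sign construction follows Robins et al. (2009), and hiding a variable in the fine structure of the covariates follows Shah and Peters (2020). The product bound also describes omitted variable bias (Chernozhukov et al., 2022). Clipping is the classical response to an $L_1$ neighborhood (Huber, 1965; Rieder, 1978), and Kania et al. (2025) study rates for testing such neighborhoods. Subtracting a worst-case bias and comparing excess lengths follow Donoho (1994) and Armstrong and Kolesár (2018).

Section 2 sets up the problem and solves (1). Section 3 gives the algorithm and the theorems, Section 4 works through two examples, and Section 5 concludes. The appendices contain the proofs.

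## 2 Framework and Identification

### 2.1 Setup

We observe $n$ independent copies of $O=(Y,D,X)\sim P$, with $D\in\{0,1\}$, $X\in\mathbb R^p$ and $Y=Y(D)$. The law $P$ may change with $n$ unless we call it fixed. We write $Pf$ for an integral, with fitted functions held fixed, and $\|f\|$ for the $L_2(P)$ norm. The sample mean is $\mathbb P_n$. Constants $\xi$ and $C$ do not depend on $n$, and $C$ may change between occurrences. Fix $\alpha\in(0,1/2)$ and put $z=z_{1-\alpha}$.

Let $e(x)=P(D=1\mid X=x)$, $\omega=e(1-e)$, $\mu(d,x)=\mathbb E[Y\mid D=d,X=x]$ and $\tau=\mu(1,\cdot)-\mu(0,\cdot)$. Put $\tau_{\rm ATE}=P\tau$ and $h=\tau-\tau_{\rm ATE}$. The doubly robust pseudo-outcome is

$$
\psi=\tau(X)+\eta,\qquad \eta=\frac{D-e(X)}{\omega(X)}\{Y-\mu(D,X)\}.
$$

**Assumption 1 (Unconfoundedness and overlap).** $D\perp(Y(1),Y(0))\mid X$, $\ \xi\le e\le1-\xi$, and $|\mu|\le C$.

**Assumption 2 (Moments).** One of the following holds.

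- **(F)** $P$ is fixed, $\mathbb EY^4<\infty$ and $\operatorname{Var}\{(\psi-\tau_{\rm ATE})^2\}>0$.
- **(U)** $\mathbb E[Y^4\mid D,X]\le C$ and $\operatorname{Var}(Y\mid D,X)\ge1/C$.

Case (F) is the moment condition of Yu's Theorem 1. Case (U) corresponds to Yu's Assumption B1(i). Results under (U) hold along arbitrary sequences of laws, and hence uniformly.

### 2.2 The Target Parameter and Hypotheses

The target is $\theta=Ph^2$, and we test $H_0:\theta=0$ against $H_1:\theta>0$. We do so through a lower confidence bound, which also tests $\theta\le\theta_*$ for every $\theta_*$. The efficient influence function (Levy et al., 2021; Yu, 2026, Proposition 1) and its variance are

$$
\phi=h^2-\theta+2h\eta,\qquad \sigma^2=\operatorname{Var}(h^2)+4P[h^2v],\qquad v(X)=\mathbb E[\eta^2\mid X].
$$

### 2.3 Identification via Winsorization

Section 3.1 shows that nuisance error shifts the conditional mean of the pseudo-outcome by a function that is controlled in a weighted $L_1$ norm. The quantity $W_b$ in (1) is the variance that no such shift of size $b$ can remove. Let

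$$
\Delta=\min_cP[\omega|\tau-c|],\qquad \Lambda=\|h/\omega\|_\infty .
$$

For $\lambda\ge0$ and $c\in\mathbb R$, split $\tau-c$ into a clipped part and a remainder:

$$
g=\max\{-\lambda\omega,\ \min(\tau-c,\lambda\omega)\},\qquad r=\tau-c-g.\tag{2}
$$

If $0<b<\Delta$, choose $(\lambda,c)$ to solve

$$
Pg=0,\qquad P[\omega|r|]=b,\qquad\lambda>0.\tag{3}
$$

If $b\ge\Delta$, take $\lambda=0$ and let $c$ attain $\Delta$. We write $r_b$ for $r$ when the value of $b$ matters.

**Proposition 1 (Winsorized variance).** *Under Assumption 1, (3) has a solution whenever $0<b<\Delta$. For every $b>0$:*

1. *$W_b=Pg^2$ and $\theta-W_b=2\lambda b+\operatorname{Var}(r)$.*
2. *If $Pf=0$ and $|f|\le\lambda'\omega$, then $2P[f\tau]-Pf^2-2b\lambda'\le Pg^2-\|f-g\|^2$. Equality holds at $(f,\lambda')=(g,\lambda)$.*
3. *$\lambda+\|r\|_\infty\le C\|h\|_\infty$, $\ \theta-W_b\le Cb\|h\|_\infty$ and $W_b\ge16(\Delta-b)_+^2$. The map $b\mapsto W_b$ is convex and nonincreasing.*
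4. *If $P$ is fixed, $\theta>0$ and $b\to0$, then $\|r\|_\infty\to0$, $\operatorname{Var}(r)=o(b)$ and $\theta-W_b=2\Lambda b+o(b)$.*

The proof is in Appendix A.1.

## 3 Test and Confidence Bounds

### 3.1 Estimated Pseudo-Outcomes and Their Bias

Split the sample at random into a fixed number $K\ge2$ of equal folds. For fold $k$, fit $\hat e_k$, $\hat\mu_k$ and a CATE learner $\hat\tau_k$ on the other folds. Let $\hat\psi$ be the pseudo-outcome computed from $(\hat e_k,\hat\mu_k)$, and let $\hat\omega_k=\hat e_k(1-\hat e_k)$. Given $X$ and the fits, the mean of $\hat\psi$ is $\tau+B$, where

$$
B=\frac{(\hat e_k-e)\,m_k}{\hat\omega_k},\qquad m_k=(1-\hat e_k)(\hat\mu_k-\mu)(1,\cdot)+\hat e_k(\hat\mu_k-\mu)(0,\cdot).
$$

By Cauchy–Schwarz,

$$
P[\hat\omega_k|B|]\le\mathcal E_k:=\|\hat e_k-e\|\,\|m_k\|.\tag{4}
$$

Every centered function $f$ gives a lower bound $2P[f\tau]-Pf^2$ on $\theta$. If $|f|\le\lambda\hat\omega_k$, replacing $\tau$ by $\hat\psi$ changes this bound by at most $2\lambda\mathcal E_k$. Proposition 1(2) shows that clipping gives the best trade-off between the bound and its bias.

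We also write $q_k=|\hat e_k-e|+\max_d|(\hat\mu_k-\mu)(d,\cdot)|$ and $\delta^2=\max_k\operatorname{Var}(\hat\tau_k-\tau)$.

### 3.2 The Winsorized Variance Algorithm

The algorithm takes two error levels $0\le\beta'\le\beta\le1$, which may depend on $n$. Coverage is guaranteed for errors up to $\beta$, and accuracy is optimized for errors up to $\beta'$. The natural choices are $\beta'=0$ and $\beta'=\beta$. The algorithm also takes a sequence $a_n\to\infty$, which may grow arbitrarily slowly, with $n\beta/a_n^2\to\infty$. Put

$$
b=\beta+\beta',\qquad\zeta=\beta/a_n,\qquad\gamma=\begin{cases}a_n^2\,n^{-2/3}&\text{in case (F)},\\ a_n^2\,n^{-1}&\text{in case (U)}.\end{cases}
$$

> **Algorithm 1 (Winsorized CATE variance test).**
>
> 1. In each fold $k$, compute the pseudo-outcomes $\hat\psi_i$ and their mean $\bar\psi_k$.
> 2. Apply the construction of Section 2.3 to the empirical distribution of that fold's covariates, with $(\hat\tau_k,\hat\omega_k,b+2\zeta)$ in place of $(\tau,\omega,b)$. Call the clipped values $\hat g_i$ and the clipping level $\hat\lambda_k$.
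> 3. For $i$ in fold $k$, put $\hat\phi_i=(\hat\psi_i-\bar\psi_k)^2-(\hat\psi_i-\bar\psi_k-\hat g_i)^2$.
> 4. Compute $\hat\theta=\mathbb P_n\hat\phi$, $\ \widehat{SE}^2=\mathbb P_n(\hat\phi-\hat\theta)^2/n$ and $\hat\lambda=K^{-1}\sum_k\hat\lambda_k$.
> 5. Report $L=\hat\theta-2(\beta+\zeta)\hat\lambda-z\widehat{SE}-\gamma$. Reject $H_0$ if $L>0$.

**Assumption 3 (Error bound).** For each $k$, with probability tending to one, $\xi\le\hat e_k\le1-\xi$, $\ |\hat\mu_k|\le C$, $\ |\hat\tau_k|\le C$ and $\mathcal E_k\le\beta$. Also $\|q_k\|=o_P(\min\{1,\sqrt n\,\zeta\})$.

When $\beta\gtrsim n^{-1/2}$, the last condition follows from $\|q_k\|=o_P(1/a_n)$. Nothing is assumed about the accuracy of $\hat\tau_k$. The next assumption is not needed for coverage.

**Assumption 4 (Realized errors).** For each $k$, $\mathcal E_k\le\beta'+o_P(\beta)$. For every $\epsilon>0$, $P\{x:|\hat e_k(x)-e(x)|>\epsilon\}=o_P(\beta)$.

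The second condition holds if $\hat e_k$ is uniformly consistent or if $\|\hat e_k-e\|=o_P(\sqrt\beta)$. We measure remainders against

$$
\ell_n=\theta-W_b+\sqrt{\theta/n},
$$

which is the scale of the optimal excess length $\theta-L$.

**Theorem 1 (Validity, efficiency and power).** *Let Assumptions 1–3 hold. In (b)–(d), let Assumption 4 hold as well.*

*(a) $\liminf\Pr(L\le\theta)\ge1-\alpha$. Under $H_0$, $\Pr(L>0)\to0$.*

*(b) If $\delta^2+\gamma=o_P(\ell_n)$, then $\sqrt n\,\mathbb P_n\phi/\sigma\xrightarrow{d}\mathcal N(0,1)$ and*

$$
L\ \ge\ W_b+\mathbb P_n\phi-z\sigma/\sqrt n+o_P(\ell_n),\tag{5}
$$

*with equality when $\beta'=0$.*

*(c) In (b), suppose that $\beta'=0$, $\ \theta-W_b=O(\sqrt{\theta/n})$ and $\operatorname{Var}(r_b)=o(\sqrt{\theta/n})$. Then*

$$
\frac{\hat\theta-\theta}{\widehat{SE}}\xrightarrow{d}\mathcal N(0,1),\qquad \frac{\sqrt n\,\widehat{SE}}{\sigma}\xrightarrow{p}1 .
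$$

*(d) If $\Pr(\max_k\mathcal E_k\le\beta')\to1$ and $\delta^2+\gamma=o_P(W_{(1+\epsilon)b})$ for some $\epsilon>0$, then $\Pr(L>0)\to1$.*

The proof is in Appendix A.2. By Proposition 1(3), the second condition of (d) holds if $\liminf\Delta/b>1$ and $\delta^2+\gamma=o_P(\Delta^2)$.

### 3.3 Optimality

Call a sequence of laws $Q=Q_n$ *admissible* if $\|dQ/dP-1\|_\infty\to0$ and the fits satisfy Assumption 3 when the data come from $Q$. Errors are then measured against the nuisance functions of $Q$. If $P$ satisfies Assumptions 1 and 2(U), so does $Q$ with slightly larger constants. Hence $L$ has correct coverage along every admissible sequence. We ask no more than this of a competing procedure, which may be randomized and may depend on $P$.

**Theorem 2 (Sharp limits).** *Let $P$ satisfy Assumptions 1 and 2(U), and let $X$ have no atoms. Let $\beta\to0$ and $\|r_b\|_\infty\to0$. Suppose that under $P$ the fits satisfy Assumption 3 and $\|q_k\|=o_P(\sqrt\beta)$. They may come from any learning algorithm if $\beta'=0$, and are nonrandom otherwise. Fix $\epsilon\in(0,1)$ and $x\ge0$.*

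*(a) Let $n\theta\to\infty$, and let $\tilde L$ be a lower confidence bound with asymptotic coverage at least $1-\alpha$ along every admissible sequence. Then for some sequence $Q$,*

$$
\limsup\ \Pr\nolimits_Q\big(\tilde L>W_b-x\sigma/\sqrt n+\epsilon\ell_n\big)\le\Phi(x-z).\tag{6}
$$

*(b) Let $\Delta\le(1-\epsilon)b$. A test with asymptotic level $\alpha$ along every admissible null sequence has limiting power at most $\alpha$ along some sequence $Q$.*

*In both parts $Q$ is admissible, has the same covariate law and CATE as $P$, and satisfies Assumption 4. If $\beta'=0$, then $Q=P$.*

The proof is in Appendix B.1. By Proposition 1, the condition $\|r_b\|_\infty\to0$ holds at every fixed alternative and whenever $\|h\|_\infty\to0$.

Theorems 1 and 2 match. Passing from $P$ to $Q$ changes $\omega$ and $\sigma$ by factors $1+o(1)$, so by convexity it changes $W_b$ by $o(\ell_n)$. Under the condition of Theorem 1(b), therefore,

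$$
\liminf\ \Pr\nolimits_Q\big(L>W_b-x\sigma/\sqrt n-\epsilon\ell_n\big)\ge\Phi(x-z).
$$

Thus $L$ attains (6) for all $x\ge0$ at once, up to an arbitrarily small multiple of $\ell_n$. Similarly, Theorems 1(d) and 2(b) place the detection threshold at $\Delta=b$, with constant one.

We now specialize to Yu's conditions on the fits (Assumption 4 of that paper). They require the boundedness in our Assumption 3, errors $o_P(n^{-1/4})$ for $\hat e_k$, $\hat\mu_k$ and $\hat\tau_k$, and a $\sqrt n$-consistent ATE estimate.

**Corollary 1.** *Let Assumption 1 and Yu's conditions on the fits hold, and let $a_n\le\log n$.*

*(a) In case (F), take $\beta=\epsilon n^{-1/2}$ for any $\epsilon>0$, and $\beta'=0$. The rejection probability tends to zero under $H_0$ and to one under $H_1$. Under $H_1$, the efficient limit in Theorem 1(c) holds, and*

$$
\sqrt n(L-\theta)\xrightarrow{d}\mathcal N(-z\sigma-2\epsilon\Lambda,\ \sigma^2).
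$$

*(b) In case (U), take $\beta=\beta'=n^{-1/2}$. The power tends to one if $\sqrt n\,\theta\to\infty$. It also tends to one if $\delta+a_n/\sqrt n=o_P(P|h|)$.*

*(c) In case (U), let $X$ have no atoms, $\|h\|_\infty\to0$ and $P|h|=o(n^{-1/2})$. Consider a test with asymptotic level $\alpha$ along all null sequences that satisfy Assumptions 1 and 2(U) and Yu's conditions on the fits. Its limiting power is at most $\alpha$ when its fits are the true functions.*

The proof is in Appendix B.2. Part (a) has exactly the hypotheses of Yu's Theorem 1.

### 3.4 Two-Sided Intervals

For an upper confidence bound we need a bound $\nu$ on the learner's error $\delta^2$. Let $\hat s^2$ be the average over folds of the within-fold variance of $\hat\tau_k(X_i)-\hat g_i$. Define

$$
U=\hat\theta+2(\beta+\zeta)\hat\lambda+(1+2/a_n)(\sqrt\nu+\hat s)^2+z\widehat{SE}+\gamma .
$$

**Theorem 3 (Upper bound).** *(a) Under Assumptions 1–3, if $\Pr(\delta^2\le\nu)\to1$, then $\liminf\Pr(U\ge\theta)\ge1-\alpha$.*

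*(b) In the setting of Theorem 2, let $P$ be fixed with $\theta>0$, and let $\beta'=0$, $\nu\asymp\beta$ and $\delta^2=o_P(\beta)$. Then*

$$
U=\theta+2\Lambda\beta+\nu+\mathbb P_n\phi+z\sigma/\sqrt n+o_P(\ell_n).
$$

*Let $\tilde U$ have asymptotic coverage at least $1-\alpha$ along all admissible sequences with $\Pr_Q(\delta^2\le\nu)\to1$. Then for all $x\ge0$ and $\epsilon>0$,*

$$
\limsup\ \Pr\big(\tilde U<\theta+2\Lambda\beta+\nu+x\sigma/\sqrt n-\epsilon\ell_n\big)\le\Phi(x-z).
$$

The proof is in Appendix B.3. The interval $[L,U]$ has asymptotic coverage at least $1-2\alpha$, including at $\theta=0$. In the setting of (b), both endpoints are optimal, and its length is $(4\Lambda\beta+\nu+2z\sigma/\sqrt n)\{1+o_P(1)\}$.

## 4 Examples

Let $e=1/2$, unknown to the analyst, and let the outcome errors be standard normal and independent of $(D,X)$. Then $\eta\sim\mathcal N(0,4)$ independently of $X$.

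**Efficiency.** Here $\sigma^2=\operatorname{Var}(h^2)+16\theta$. By Yu's Lemma A3, the split estimator has asymptotic variance

$$
2\operatorname{Var}\{(h+\eta)^2\}+2\operatorname{Var}(\eta^2)=2\sigma^2+128 .
$$

If $h=\pm1/2$ with equal probability, this variance is $136$, whereas that of $\hat\theta$ is $4$.

**A responsive subgroup.** Let $\tau=t\,1\{X\in A\}$ with $t>0$ and $P(X\in A)=\pi\le1/2$. For $b<\Delta$, the solution of (3) has $r=(4b/\pi)1_A$. Hence

$$
\theta=t^2\pi(1-\pi),\qquad\Delta=t\pi/4,\qquad W_b=(1-b/\Delta)_+^2\,\theta .
$$

The choices $(\pi,t)=(1/2,n^{-2/5})$ and $(\pi,t)=(n^{-2/5},n^{-1/5})$ both give $\theta\asymp n^{-4/5}$, far below the standard error of Yu's estimator. By Corollary 1(b), Algorithm 1 detects the first if $\delta=o_P(n^{-2/5})$. By Corollary 1(c), no uniformly valid test detects the second when $X$ has no atoms, even if $A$ is known. Detectability is therefore not a function of $\theta$ alone.

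## 5 Conclusion

When nuisance fits are known only through mean-square error bounds, the part of the CATE variance that can be established is the winsorized variance $W_b$. Clipping the learner and subtracting the worst-case bias attains this limit with efficient sampling error. No split within the folds is needed, and errors larger than $n^{-1/4}$ are allowed if a bound on them is supplied.

The results are asymptotic, and we have not studied finite-sample performance. We claim no normal limit at $\theta=0$, where the test is conservative. We have also not determined the optimal constants when $n\theta$ stays bounded or when $\|r_b\|_\infty$ does not vanish.

## Appendix A: Proofs for the Algorithm

### A.1 Proof of Proposition 1

Let $I=[\operatorname{ess\,inf}\tau,\operatorname{ess\,sup}\tau]$ and $\bar\lambda=|I|/\{\xi(1-\xi)\}$. The function $Pg$ is continuous in $(\lambda,c)$ and nonincreasing in $c$. It is nonnegative at the left end of $I$ and nonpositive at the right end. Its zero set in $[0,\bar\lambda]\times I$ is therefore compact, with a nonempty interval above each $\lambda$, and so is connected. On this set $P[\omega|r|]$ is continuous, is at least $\Delta$ at $\lambda=0$, and vanishes at $\lambda=\bar\lambda$. Hence (3) has a solution.

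For every $b>0$ we have $gr=\lambda\omega|r|$, so $P[gr]=\lambda b$. If $P[\omega|r'|]\le b$, then

$$
\operatorname{Var}(\tau-r')\ge2P[g(\tau-r')]-Pg^2=Pg^2+2\lambda b-2P[gr']\ge Pg^2,
$$

with equality at $r'=r$. Expanding $\theta=\operatorname{Var}(g+r)$ completes part 1.

The left side in part 2 equals $Pg^2-\|f-g\|^2+2P[fr]-2b\lambda'$, and $P[fr]\le b\lambda'$. This proves part 2.

Any solution of (3) has $c\in I$, because $Pg=0$, and $\lambda\le\bar\lambda$, because $r\ne0$. The same bounds hold when $b\ge\Delta$. This gives the first inequality in part 3. The second follows from part 1 and $\operatorname{Var}(r)\le Cb\|r\|_\infty$. The third follows from $\Delta\le P[\omega|g|]+b\le\sqrt{W_b}/4+b$. Convexity and monotonicity hold because (1) is a convex program whose constraint set grows with $b$.

In part 4, $c=\tau_{\rm ATE}-Pr\to\tau_{\rm ATE}$. Along any subsequence with $\lambda\to\lambda_0$, the function $|r|$ converges uniformly to $(|h|-\lambda_0\omega)_+$. This limit has integral zero, so $\|r\|_\infty\to0$ and $\lambda_0\ge\Lambda$. Since $r\neq0$, also $\lambda\le\|(\tau-c)/\omega\|_\infty\to\Lambda$. Thus $\lambda\to\Lambda$ and $\operatorname{Var}(r)=o(b)$, and part 1 gives the expansion. ∎

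### A.2 Proof of Theorem 1

Let $\mathbb P_k$ and $\|\cdot\|_k$ be the empirical mean and norm on fold $k$, and let $\|\cdot\|_n$ be the norm on the full sample. Let $\mathcal F_k$ be generated by the other folds, the fits for fold $k$ and the covariates in fold $k$. We work on the event in Assumption 3, which for fold $k$ is $\mathcal F_k$-measurable. On it, $\hat g$, $\hat\lambda_k$, $B$ and $q_k$ are bounded. For random $A$, the notation $o_P(A)$ means $o_P(1)A$. Put

$$
\hat\eta=\hat\psi-\tau-B,\qquad u=\hat g-h,\qquad\bar b=b+2\zeta .
$$

The condition $n\beta/a_n^2\to\infty$ gives $\sqrt{\beta/n}=o(\zeta)$.

In both cases of Assumption 2,

$$
\sigma^2\asymp\theta,\qquad P\phi^4\le C\theta.\tag{A.1}
$$

Under (U) this follows from the boundedness of $h$ and the conditional moment bounds. Under (F) it suffices to check that $\theta>0$ implies $\sigma>0$. Otherwise $h^2=\theta$ and $\eta=0$ almost surely, which makes $(\psi-\tau_{\rm ATE})^2$ constant.

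By passing to subsequences, we may assume one of two cases.

- If $n\theta\to\infty$, then (A.1), Lyapunov's theorem and Chebyshev's inequality give $\sqrt n\,\mathbb P_n\phi/\sigma\xrightarrow{d}\mathcal N(0,1)$. They also show that the sample variance of $\phi$ is $\sigma^2\{1+o_P(1)\}$.
- If $n\theta=O(1)$, then $\mathbb P_n\phi$, $\|\phi\|_n/\sqrt n$ and $\sigma/\sqrt n$ are all $O_P(1/n)=o_P(\gamma)$.

**Lemma A1.** *If $w$ is $\mathcal F_k$-measurable and $|w_i|\le C$, then*

$$
|\mathbb P_k[w\hat\eta]|+n^{-1/2}(\|w\hat\eta\|_k+\|w\|_k)=o_P(\|w\|_k^2/a_n+\gamma).
$$

*Proof.* Given $\mathcal F_k$, the $\hat\eta_i$ are independent and centered, with variances $\hat v_i$. By conditional Markov inequalities, the two terms involving $\hat\eta$ are $O_P\{(\mathbb P_k[w^2\hat v]/n)^{1/2}\}$. Write $y=\|w\|_k$.

Under (U), $\hat v\le C$, so the left side is $O_P(y/\sqrt n)$. Now use $y^2/a_n+a_n^2/n\ge a_n^{1/2}y/\sqrt n$.

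Under (F), $\mathbb P_k\hat v^2=O_P(1)$, so $\mathbb P_k[w^2\hat v]=O_P(y)$ by Cauchy–Schwarz. The left side is then $O_P(\sqrt{y/n})$. The weighted arithmetic–geometric mean inequality gives $y^2/a_n+a_n^2n^{-2/3}\ge a_n^{5/4}\sqrt{y/n}$. ∎

**Lemma A2.** *Let $R=\|u\|_n^2/a_n+\zeta\hat\lambda+\gamma+\sqrt{\theta/n}$. Under Assumptions 1–3,*

$$
\hat\theta=\theta+\mathbb P_n\phi-\|u\|_n^2+2\mathbb P_n[\hat gB]+o_P(R),\qquad\widehat{SE}=\sigma/\sqrt n+o_P(R),
$$

$$
|\mathbb P_k[\hat gB]|\le\hat\lambda_k\{\mathcal E_k+o_P(\zeta)\}.\tag{A.2}
$$

*Proof.* By (4), the bounded function $\hat\omega_k|B|$ has mean at most $\mathcal E_k\le\beta$. Hence $\mathbb P_k[\hat\omega_k|B|]\le\mathcal E_k+O_P(\sqrt{\beta/n})$. Since $|\hat g|\le\hat\lambda_k\hat\omega_k$, (A.2) follows.

On fold $k$, direct expansion gives

$$
\hat\phi-\theta-\phi=-u^2+2u\hat\eta+2h(\hat\eta-\eta)+2\hat g(B+\tau_{\rm ATE}-\bar\psi_k).\tag{A.3}
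$$

Lemma A1 shows that $\mathbb P_k[u\hat\eta]$, $\|u\hat\eta\|_k/\sqrt n$ and $\|u^2\|_k/\sqrt n$ are $o_P(R)$.

The variables $h(\hat\eta-\eta)$ are conditionally independent and centered. Let $S^2$ be the average of their conditional variances. Their fold mean and $n^{-1/2}$ times their fold norm are $O_P(S/\sqrt n)$. We have $|\hat\psi-\psi|\le C(1+|Y|)q_k(X)$. Under (U), therefore,

$$
S\le C\|hq_k\|_k\le C(\|u\|_k+\hat\lambda_k\|q_k\|_k),
$$

so $S/\sqrt n=o_P(R)$ by Lemma A1 and Assumption 3. Under (F), $S=0$ if $\theta=0$. If $\theta>0$, Cauchy–Schwarz gives $S=O_P\{(Pq_k^4)^{1/4}\}=o_P(1)$. Again $S/\sqrt n=o_P(R)$.

The last term of (A.3) has fold mean $2\mathbb P_k[\hat gB]$, because $\mathbb P_k\hat g=0$. Moreover $\|B\|_k=O_P(\sqrt\beta)$ and $\bar\psi_k-\tau_{\rm ATE}=O_P(\beta+n^{-1/2})=O_P(\sqrt\beta)$. So $n^{-1/2}$ times its norm is $O_P(\hat\lambda_k\sqrt{\beta/n})=o_P(R)$.

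Averaging (A.3) gives the expansion of $\hat\theta$. We have also shown that $\|\hat\phi-\theta-\phi\|_n/\sqrt n=o_P(R)$. The sample standard deviation is 1-Lipschitz in $\|\cdot\|_n$, so the two cases after (A.1) give the expansion of $\widehat{SE}$. ∎

For a vector $f$ on fold $k$ with $\mathbb P_kf=0$ and $|f|\le\lambda'\hat\omega_k$, define

$$
J_k(f,\lambda')=2\mathbb P_k[f\tau]-\|f\|_k^2-2\bar b\lambda',\qquad\hat J_k=J_k(\hat g,\hat\lambda_k).
$$

**Lemma A3.** *Let Assumptions 1–4 hold. Fix $\epsilon\ge0$, and let $(g,r,\lambda)$ be the population solution of Section 2.3 at level $(1+\epsilon)b$. Then*

$$
\hat J_k\ge\|g\|_k^2+2\lambda b\{\epsilon+o_P(1)\}-O_P(\delta^2),\tag{A.4}
$$

$$
\hat J_k\le\|g\|_k^2-\|\hat g-g\|_k^2+2\hat\lambda_kb\{\epsilon+o_P(1)\},\tag{A.5}
$$

$$
\|\hat g\|_k^2\le2\hat J_k+O_P(\delta^2).\tag{A.6}
$$

*Proof.* Let $\hat\delta^2$ be the variance of $\hat\tau_k-\tau$ on fold $k$. By Markov's inequality, $\hat\delta^2=O_P(\delta^2)$. Apply Proposition 1(2) to the empirical problem and then replace $\hat\tau_k$ by $\tau$. For every feasible $(f,\lambda')$ this gives

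$$
\hat J_k-J_k(f,\lambda')\ge\|\hat g-f\|_k^2-2\hat\delta\|\hat g-f\|_k\ge-\hat\delta^2.\tag{A.7}
$$

The equality case gives $\hat J_k\ge\|\hat g\|_k^2-2\hat\delta\|\hat g\|_k$, which implies (A.6).

Since $\tau=c+g+r$,

$$
J_k(f,\lambda')=\|g\|_k^2-\|f-g\|_k^2+2\mathbb P_k[fr]-2\bar b\lambda'.\tag{A.8}
$$

By Assumption 4 there is a sequence $\epsilon_n\to0$ such that $N=\{|\hat e_k-e|>\epsilon_n\}$ satisfies $\mathbb P_k1_N=o_P(\beta)$. Off $N$, $\hat\omega_k/\omega\to1$ uniformly. Chebyshev's inequality and $n\beta\to\infty$ give

$$
\mathbb P_k[\omega|r|]=\min\{(1+\epsilon)b,\Delta\}+o_P(b).\tag{A.9}
$$

As $r$ is bounded, $\mathbb P_k[\hat\omega_k|r|]\le(1+\epsilon)b+o_P(b)$. Taking $f=\hat g$ in (A.8) proves (A.5).

If $\lambda=0$, (A.4) follows from (A.7) with $(f,\lambda')=(0,0)$. Otherwise take $f=g1_{N^c}-\mathbb P_k[g1_{N^c}]$. The centering constant is $O_P(\lambda/\sqrt n)+o_P(\lambda\beta)=o_P(\lambda\sqrt\beta)$. So we may take $\lambda'=\lambda\{1+o_P(1)\}$, and $\|f-g\|_k^2=o_P(\lambda^2\beta)=o_P(\lambda b)$. By $gr=\lambda\omega|r|$ and (A.9), $\mathbb P_k[fr]=\lambda b\{1+\epsilon+o_P(1)\}$. Now (A.7) and (A.8) give (A.4). ∎

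*Proof of Theorem 1(a).* By Lemma A2, with probability tending to one,

$$
L-\theta\le\mathbb P_n\phi-z\sigma/\sqrt n+o_P(\sqrt{\theta/n})-\gamma/2 .
$$

Here $-\|u\|_n^2$, $-2\zeta\hat\lambda$ and $-\gamma/2$ have absorbed the other remainders. If $n\theta\to\infty$, the right side is positive with limiting probability at most $\alpha$. If $n\theta=O(1)$, and in particular under $H_0$, that probability tends to zero.

*Proof of (b).* Since $\gamma=o(\ell_n)$, we have $n\ell_n\to\infty$. Hence $n\theta\to\infty$, which gives the normal limit.

Use Lemma A3 with $\epsilon=0$. Proposition 1(1) gives $2\lambda b+\|h-g\|^2\le\ell_n$, so

$$
\mathbb P_k[h^2-g^2]=\theta-W_b+O_P(\sqrt{\ell_n/n})=\theta-W_b+o_P(\ell_n).
$$

Also $\hat J_k=\|h\|_k^2-\|u\|_k^2-2\bar b\hat\lambda_k$. Thus (A.4) gives $\|u\|_k^2+2\bar b\hat\lambda_k\le\theta-W_b+o_P(\ell_n)$. In particular, $b\hat\lambda_k$ and $R$ are $O_P(\ell_n)$. Combining (A.4) with (A.5) now yields

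$$
\|u\|_k^2+2\bar b\hat\lambda_k=\theta-W_b+o_P(\ell_n),\qquad\|\hat g-g\|_k^2=o_P(\ell_n).\tag{A.10}
$$

Substituting in Lemma A2,

$$
L=W_b+\mathbb P_n\phi-z\sigma/\sqrt n+2\{\mathbb P_n[\hat gB]+\beta'\hat\lambda\}+o_P(\ell_n).
$$

By (A.2) and Assumption 4, $|\mathbb P_n[\hat gB]|\le\beta'\hat\lambda+o_P(\ell_n)$. This proves (5) and its equality case.

*Proof of (c).* If $\beta'=0$ and $\|h-g\|^2=\operatorname{Var}(r)=o(\ell_n)$, then (A.10) and Lemma A2 give

$$
\|u\|_n^2=o_P(\ell_n),\qquad\hat\theta=\theta+\mathbb P_n\phi+o_P(\ell_n),\qquad\widehat{SE}=\sigma/\sqrt n+o_P(\ell_n).\tag{A.11}
$$

Under the conditions of (c), $\ell_n\asymp\sigma/\sqrt n$, and both claims follow.

*Proof of (d).* Put $W=W_{(1+\epsilon)b}$ and $\bar J=K^{-1}\sum_k\hat J_k$. Since $nW\to\infty$ and $g$ is bounded, $\|g\|_k^2=W\{1+o_P(1)\}$. So (A.4) gives $\bar J\ge W\{1-o_P(1)\}$. By (A.2), with probability tending to one,

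$$
L\ge\bar J+2\mathbb P_n[\hat g\hat\eta]-z\|\hat\phi\|_n/\sqrt n-\gamma .
$$

Now $\|\hat\phi\|_k\le2\|\hat g\hat\eta\|_k+O_P(\|\hat g\|_k)$. By Lemma A1 and (A.6), the two middle terms are $o_P(\bar J+\delta^2+\gamma)$. Hence $L\ge W\{1-o_P(1)\}$. ∎

## Appendix B: Proofs of Optimality

Every law of $O$ with overlap arises from an unconfounded model: given $X$, draw each $Y(d)$ from the law of $Y\mid D=d,X$, independently of $D$. It therefore suffices to construct laws of $O$.

Under (U), Hölder's inequality gives $\mathbb E[|Y-\mu(D,X)|\mid D,X]\ge1/C$. With $S=\operatorname{sign}\{Y-\mu(D,X)\}$, the function

$$
\chi=\frac{S-\mathbb E[S\mid D,X]}{\mathbb E[|Y-\mu(D,X)|\mid D,X]}
$$

is therefore bounded. It satisfies $\mathbb E[\chi\mid D,X]=0$ and $\mathbb E[\chi Y\mid D,X]=1$. For small $j$, multiplying the outcome law by $1+j(D,X)\chi$ shifts its conditional mean by $j(D,X)$. We call this *tilting by $j$*.

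### B.1 Proof of Theorem 2

**Lemma B1.** *Let $P=(P^++P^-)/2$, where $P^+$ and $P^-$ have the same atomless covariate law. For a sign function $s$, let $P^s$ follow $P^+$ where $s(X)=1$ and $P^-$ elsewhere. Let $F$ be a bounded function of the sample, and let $w$ be a bounded function of $X$. Then some $s$ satisfies*

$$
\mathbb E_{P^s}F\ge\mathbb E_PF-1/n,\qquad|Ps|+|P[sw]|\le1/n .
$$

*Proof.* Partition the covariate space into $M$ sets of equal probability and give them independent fair signs. With probability at least $1-n^2/M$, the $X_i$ lie in distinct sets. Given such covariates, their signs are independent. The conditional law of the sample, averaged over the signs, is then its law under $P$. So the average of $\mathbb E_{P^s}F$ tends to $\mathbb E_PF$ as $M\to\infty$.

The mean squares of $Ps$ and $P[sw]$ are $O(1/M)$. Hence the fraction of sign patterns that violate the second inequality tends to zero. As $F$ is bounded, a suitable pattern exists for large $M$. ∎

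**Lemma B2.** *Let $P$ satisfy Assumptions 1 and 2(U), with $X$ atomless. Let $r$ be any function of $X$ with $\|r\|_\infty$ below a constant depending on $\xi$ and $C$. For every bounded $F$ there is a law $Q$, with the covariate law of $P$, such that $\mathbb E_QF\ge\mathbb E_PF-1/n$ and*

$$
\tau_Q=\tau-r,\qquad|e_Q-e|=\sqrt{\omega|r|},\qquad|\mu_Q-\mu|\le\sqrt{\omega|r|}+|r|,\qquad\Big\|\frac{dQ}{dP}-1\Big\|_\infty\le C\|r\|_\infty^{1/2}.
$$

*Proof.* Put $\kappa=\sqrt{\omega|r|}$. Let $P^\pm$ have propensity score $e\pm\kappa$ and outcome law tilted by

$$
j_\pm(d,\cdot)=\pm\kappa\operatorname{sign}(r)-r\,(d-e).
$$

Both laws have CATE $\tau-r$ and obey the displayed bounds. Moreover,

$$
\tfrac12\sum_\pm(e\pm\kappa)j_\pm(1,\cdot)=\omega r-\omega r=0,\qquad\tfrac12\sum_\pm(1-e\mp\kappa)j_\pm(0,\cdot)=-\omega r+\omega r=0 .
$$

Hence $(P^++P^-)/2=P$, and Lemma B1 applies. ∎

*Proof of Theorem 2.* In (a), let $A_n$ be the event in (6) and put $r^*=(1-\epsilon/2)r_b$. In (b), let $A_n$ be the rejection event and put $r^*=r_b$ and $x=0$. In both cases,

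$$
P[\omega|r^*|]\le(1-\epsilon/2)b,\qquad\|r^*\|^2\le Cb\|r_b\|_\infty=o(\beta).
$$

Put $r^1=(\beta'/b)r^*$ and $r^0=(\beta/b)r^*$. Let $P^1$ be $P$ tilted by $-Dr^1(X)$. Its CATE is $\tau-r^1$, and $P^1=P$ if $\beta'=0$.

*Step 1: a contiguous perturbation.* If $x=0$, put $t=0$ and $P^0=P^1$. Otherwise let $t=x/(\sigma\sqrt n)$ and $Y^\dagger=Y1\{|Y|\le(n\theta)^{1/4}\}$. Define

$$
\eta^\dagger=\frac{D-e}{\omega}\{Y^\dagger-\mathbb E_{P^1}[Y^\dagger\mid D,X]\},\qquad\frac{dP^0}{dP^1}=\{1-t(h^2-\theta)\}(1-2th\eta^\dagger).
$$

The first factor changes only the covariate law, and the second changes only the outcome law. The outcome regressions move by at most $C|th|$, whose norm is $O(n^{-1/2})=o(\sqrt\beta)$. The CATE becomes $\tau-r^1-2thv^\dagger$, where

$$
v^\dagger=\frac{\operatorname{Cov}_{P^1}(Y,Y^\dagger\mid D=1,X)}{e}+\frac{\operatorname{Cov}_{P^1}(Y,Y^\dagger\mid D=0,X)}{1-e}.
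$$

By (U) and $\|dP^1/dP-1\|_\infty\to0$, both $v^\dagger-v$ and $\mathbb E_{P^1}[\eta^{\dagger2}\mid X]-v$ tend to zero uniformly. Since $t\asymp(n\theta)^{-1/2}$, it follows that

$$
\|dP^0/dP^1-1\|_\infty\to0,\qquad nP^1(dP^0/dP^1-1)^2=nt^2\{\sigma^2+o(\theta)\}\to x^2 .
$$

The log likelihood ratio of the sample therefore converges under $P^1$ to $\mathcal N(-x^2/2,x^2)$. By Le Cam's lemmas and the Neyman–Pearson lemma (van der Vaart, 1998, Chapters 6 and 15), the two sequences are mutually contiguous, and

$$
\limsup\Pr\nolimits_{P^0}(A_n)\le\alpha\quad\Longrightarrow\quad\limsup\Pr\nolimits_{P^1}(A_n)\le\Phi(x-z).\tag{B.1}
$$

*Step 2: hiding a shift.* Let $G_n$ be the event that the fits obey the boundedness conditions and $\max_k\|q_k\|\le\epsilon_n\sqrt\beta$, with errors measured against $P$. Choose $\epsilon_n\to0$ so that $\Pr_P(G_n)\to1$. Then $\Pr_{P^0}(G_n)\to1$. This follows from contiguity if $\beta'=0$ and is immediate for nonrandom fits. Choose $M_n\to\infty$ with $M_n\Pr_{P^0}(G_n^c)\to0$.

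Apply Lemma B2 to $P^0$, $r^0$ and $F=1_{A_n}-M_n1_{G_n^c}$, averaged over any auxiliary randomization. The resulting law $Q^0$ satisfies

$$
\Pr\nolimits_{Q^0}(A_n)\ge\Pr\nolimits_{P^0}(A_n)-o(1),\qquad\Pr\nolimits_{Q^0}(G_n)\to1.\tag{B.2}
$$

On $G_n$, the triangle inequality bounds the $L_2(Q^0)$ norms of both $\hat e_k-e_{Q^0}$ and $\max_d|(\hat\mu_k-\mu_{Q^0})(d,\cdot)|$ by

$$
\{P[\omega|r^0|]\}^{1/2}+o(\sqrt\beta)\le\sqrt{(1-\epsilon/2)\beta}+o(\sqrt\beta).
$$

Since $\sqrt\beta=o(\min\{1,\sqrt n\zeta\})$, the sequence $Q^0$ is admissible.

*Step 3: the CATE variance of $Q^0$.* In (b) the CATE is $\tau-r_b$, a constant. In (a), put $w=h-(r^*-Pr^*)$. Proposition 1(1) gives $\|w-h\|^2\le\min(\theta,\ell_n)$. Up to an additive constant, the CATE of $Q^0$ is $w-2thv^\dagger$. The mean of this function under $Q^0$ is $O(|t|\sqrt\theta)=O(n^{-1/2})$. Therefore

$$
\begin{aligned}
\theta(Q^0)&=Pw^2-tP[(h^2-\theta)w^2+4whv^\dagger]+O(1/n)\\
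&=Pw^2-t\{\sigma^2+O(\sqrt{\theta\ell_n})+o(\theta)\}+O(1/n)\\
&=\operatorname{Var}(\tau-r^*)-t\sigma^2+o(\ell_n),
\end{aligned}\tag{B.3}
$$

where the last line uses $n\ell_n\ge\sqrt{n\theta}\to\infty$. By convexity, $\operatorname{Var}(\tau-r^*)\le W_b+\epsilon\ell_n/2$. So for large $n$, the event $A_n$ implies $\tilde L>\theta(Q^0)$.

In both parts, validity gives $\limsup\Pr_{Q^0}(A_n)\le\alpha$. By (B.2) and (B.1), $\limsup\Pr_{P^1}(A_n)\le\Phi(x-z)$.

*Step 4: the law $Q$.* If $\beta'=0$, take $Q=P^1=P$. Otherwise apply Lemma B2 to $P^1$, $-r^1$ and $F=-1_{A_n}$. The resulting law $Q$ has CATE $\tau$, and $\Pr_Q(A_n)\le\Pr_{P^1}(A_n)+1/n$. As in Step 2, each nuisance error is at most $\sqrt{(1-\epsilon/2)\beta'}+o(\sqrt\beta)$. This gives admissibility and the first part of Assumption 4. The second part holds because $\|\hat e_k-e\|=o(\sqrt\beta)$ and $\|e_Q-e\|_\infty\to0$. ∎

### B.2 Proof of Corollary 1

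In (a) and (b), $\|q_k\|=o_P(n^{-1/4})=o_P(\sqrt\beta)$, so Assumptions 3 and 4 hold.

The null case of (a) is Theorem 1(a). Under a fixed alternative, $\ell_n\asymp n^{-1/2}$ and $\delta^2+\gamma=o_P(\ell_n)$. The remaining claims follow from Theorem 1(b), Theorem 1(c) and Proposition 1(4).

For (b), apply Theorem 1(d) with $\epsilon=1$. If $\sqrt n\,\theta\to\infty$, then $W_{2b}\ge\theta-Cn^{-1/2}$, while $\delta^2+\gamma=o_P(n^{-1/2})$. Under the other condition, $\Delta\ge\xi(1-\xi)P|h|/2\gg b$. Hence $W_{2b}\gtrsim(P|h|)^2$, while $\delta^2+\gamma=o_P\{(P|h|)^2\}$.

For (c), apply Lemma B2 with $r=h$ and with $F$ equal to the test. The resulting law is null and has the same ATE as $P$. The true functions of $P$, viewed as fits for that law, have errors at most $(P|h|)^{1/2}+\|h\|=o(n^{-1/4})$. The limiting rejection probability is at most $\alpha$ under that law, and hence under $P$. ∎

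### B.3 Proof of Theorem 3

For (a), Chebyshev's inequality shows that the variance of $\hat\tau_k-\tau$ on fold $k$ is at most $\nu+O_P(\sqrt{\nu/n})$. Also $\mathbb P_ku=-\mathbb P_kh=O_P(n^{-1/2})$. Thus $\|u\|_n\le\sqrt\nu+\hat s+O_P(n^{-1/2})$, and

$$
\|u\|_n^2\le(1+1/a_n)(\sqrt\nu+\hat s)^2+o_P(\gamma).
$$

By Lemma A2, with probability tending to one,

$$
U-\theta\ge\mathbb P_n\phi+z\sigma/\sqrt n+o_P(\sqrt{\theta/n})+\gamma/2 .
$$

The conclusion follows as in Theorem 1(a).

In (b), Proposition 1(4) gives $\ell_n\asymp\beta+n^{-1/2}$ and $\operatorname{Var}(r_b)=o(\beta)$. Assumption 4 holds and $\gamma=o(\beta)$, so (A.10) and (A.11) apply. They give $2\beta\hat\lambda=2\Lambda\beta+o_P(\ell_n)$ and $\hat s\le\|u\|_n+O_P(\delta)=o_P(\sqrt{\ell_n})$. The expansion of $U$ follows.

For optimality, let $A_n$ be the event in the last display of the theorem, and fix a small $\epsilon'>0$. Repeat Steps 1–3 of Appendix B.1 with $r^*=-(1-\epsilon')r_b$ and $t=-x/(\sigma\sqrt n)$. Add the requirement $\delta\le\epsilon_n\sqrt\beta$ to $G_n$. The derivations of (B.1)–(B.3) do not depend on the signs of $r^*$ and $t$. Since $\operatorname{Cov}(\tau,r_b)\ge\lambda\beta$ and $\lambda\to\Lambda$, we obtain

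$$
\theta(Q^0)\ge\theta+2(1-\epsilon')\Lambda\beta+x\sigma/\sqrt n-o(\ell_n),\qquad\|\tau_{Q^0}-\tau\|=o(\sqrt\beta).
$$

Now tilt $Q^0$ by $\pm\sqrt{(1-\epsilon')\nu}\,\{D-1+e(X)\}$. The two tilted laws average to $Q^0$. Apply Lemma B1 with the same $F$ and with $w=\tau_{Q^0}$. The resulting law $Q'$ satisfies (B.2) and has CATE $\tau_{Q^0}+s\sqrt{(1-\epsilon')\nu}$. Hence

$$
\theta(Q')=\theta(Q^0)+(1-\epsilon')\nu+O(1/n).
$$

The tilt leaves the propensity score unchanged and changes $m_k$ by at most $\sqrt\nu\,|\hat e_k-e|$. So on $G_n$, for large $n$, the errors against $Q'$ satisfy $\mathcal E_k\le\beta$, $\|q_k\|=O(\sqrt\beta)$ and $\delta^2\le\nu$. Thus $\tilde U$ has the required coverage along $Q'$.

For small enough $\epsilon'$ and large $n$, the event $A_n$ implies $\tilde U<\theta(Q')$. Therefore $\limsup\Pr_{Q'}(A_n)\le\alpha$, and (B.2) and (B.1) complete the proof. ∎
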